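# An elementary proof of the worst-case property of the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro (2006) proved that the expectation of a bounded, even, quasi-concave function on a symmetric box is minimized, over Khintchine's family of symmetric distributions on that box, by the uniform distribution. We give a short, self-contained proof by induction on the dimension. It uses neither the Brunn–Minkowski nor the Prékopa–Leindler inequality, and involves no differentiation or approximation. The only geometric fact needed is that lengths add when intervals are added.

**Key words.** Worst-case distribution – Uniformity Principle – Quasi-concave functions – Unimodality

## 1. Introduction

Fix positive numbers $b_1,\dots,b_n$, and put
$$\Xi:=\times_{i=1}^n[-b_i,b_i],\qquad C:=\times_{i=1}^n[0,b_i].$$
For a bounded Borel function $g:\Xi\to\mathbb R$, this note is concerned with the problem
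$$\operatorname*{Min}_{\mu\in\mathcal P}\ \mathbb E_\mu[g(W)].\tag{1}$$
Here $\mathcal P$ consists of the distributions of all componentwise products $W=UZ=(U_1Z_1,\dots,U_nZ_n)$, where $U$ is uniform on $[-1,1]^n$ and $Z$ is a random vector in $C$ independent of $U$. The components of $Z$ may be dependent and may vanish with positive probability. In the terminology of Shapiro [11], $\mathcal P$ is *Khintchine's family* associated with $[-1,1]^n$ and $C$. It contains every product of even unimodal distributions on the intervals $[-b_i,b_i]$.

Barmish and Lagoa [2] showed that, among these product distributions, the uniform one gives the least probability to every convex set symmetric about the origin. This is their Uniformity Principle. According to [11], simpler derivations of it appear in [4, 5, 7], whose full texts we have not consulted. The main theorem of [11] extends the principle to the whole family $\mathcal P$ and to all bounded, even, quasi-concave $g$.

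The proof in [11] applies the Brunn–Minkowski inequality to the $(n-1)$-dimensional sections of a convex set, and then differentiates a ratio of volumes. The shortest earlier route that we know is the argument for Kanter's comparison theorem for product measures [6], as presented in [10, Theorem 3.6]. It avoids differentiation, but calls on the Prékopa–Leindler inequality to control the same sections. In both arguments the main difficulty lies in the quoted inequality.

The proof below has no such step. We integrate out one variable instead of $n-1$, so the sections are intervals. For the indicator of a convex symmetric set, the result is an even quasi-concave function of the remaining variables. Thus the statement for *functions* in dimension $n-1$ gives the statement for *sets* in dimension $n$. Passing to level sets then gives the statement for functions in dimension $n$.

## 2. Derivations

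For $z\in C$ define
$$F_g(z):=\mathbb E[g(Uz)].$$
If $W=UZ$ has distribution $\mu\in\mathcal P$, then independence and Fubini's theorem give
$$\mathbb E_\mu[g(W)]=\mathbb E[F_g(Z)].\tag{2}$$

A function $g$ on a box is *quasi-concave* if $g(\gamma x+(1-\gamma)y)\ge\min\{g(x),g(y)\}$ for all $x,y$ in the box and all $\gamma\in[0,1]$. It is *even* if $g(-x)=g(x)$ for all $x$. A set $S$ is *symmetric* if $S=-S$.

**Theorem 1** (Shapiro [11]). *If $g:\Xi\to\mathbb R$ is bounded, even and quasi-concave, then the uniform distribution on $\Xi$ is an optimal solution of problem* (1).

As in [11], $g$ is taken to be measurable. Remark 2 shows that even this assumption can be dropped. The proof consists of two lemmas.

**Lemma 1.** *Let $n\ge2$, let $S\subset\Xi$ be a convex symmetric Borel set, and let $c\in[0,b_n]$. Then*
$$h(x):=\mathbb P\{(x,cU_n)\in S\},\qquad x\in\times_{i=1}^{n-1}[-b_i,b_i],$$
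*is a bounded, even, quasi-concave Borel function.*

*Proof.* The function $h$ takes values in $[0,1]$ and is Borel by Fubini's theorem. The set
$$I_x:=\{u\in[-1,1]:(x,cu)\in S\}$$
is an interval, possibly empty, and its length is $2h(x)$. Since $I_{-x}=-I_x$, the function $h$ is even. For $\gamma\in[0,1]$, convexity of $S$ gives
$$I_{\gamma x+(1-\gamma)y}\supset\gamma I_x+(1-\gamma)I_y .$$
If $I_x$ and $I_y$ are nonempty, the right-hand side is an interval of length $2\gamma h(x)+2(1-\gamma)h(y)$. Hence $h(\gamma x+(1-\gamma)y)\ge\min\{h(x),h(y)\}$. If one of them is empty, this minimum is zero and the inequality holds trivially. □

**Lemma 2.** *If $g:\Xi\to\mathbb R$ is a bounded, even, quasi-concave Borel function, then $F_g$ is nonincreasing in each coordinate on $C$.*

*Proof.* We use induction on $n$. Let $n=1$ and $0\le z\le z'\le b_1$. For every $u\in[-1,1]$ the point $uz$ lies between $-uz'$ and $uz'$, so
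$$g(uz)\ge\min\{g(-uz'),g(uz')\}=g(uz').$$
Averaging over $u$ gives $F_g(z)\ge F_g(z')$.

Let $n\ge2$. After relabeling the coordinates, it is enough to vary $z_1$ with $z_2,\dots,z_n$ fixed. After adding a constant to $g$, we may assume that $g\ge0$. The sets $S_t:=\{w\in\Xi:g(w)>t\}$ are convex, symmetric and Borel. Let $h_t$ be the function of Lemma 1 for $S=S_t$ and $c=z_n$. It does not depend on $z_1$. Since $U_n$ is independent of $(U_1,\dots,U_{n-1})$,
$$F_g(z)=\int_0^\infty\mathbb P\{Uz\in S_t\}\,dt=\int_0^\infty\mathbb E\big[h_t(U_1z_1,\dots,U_{n-1}z_{n-1})\big]\,dt.\tag{3}$$
By Lemma 1, the induction hypothesis applies to each $h_t$. So the last integrand is nonincreasing in $z_1$ for every $t$, and hence so is $F_g(z)$. □

*Proof of Theorem 1.* Put $b:=(b_1,\dots,b_n)$. Lemma 2 gives $F_g(z)\ge F_g(b)$ for all $z\in C$. By (2), every $\mu\in\mathcal P$ therefore satisfies
$$\mathbb E_\mu[g(W)]\ge F_g(b)=\mathbb E[g(Ub)].$$
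The vector $Ub$ is uniform on $\Xi$, and its distribution belongs to $\mathcal P$ (take $Z\equiv b$). □

Taking $g=\mathbb 1_S$, with $S$ convex and symmetric, gives the Uniformity Principle.

*Remark 1.* The passage to level sets in (3) is needed because averaging over one variable does not preserve quasi-concavity. For example, on $[-1,1]^3$ let
$$A:=\{w:|w_1|+|w_3|\le1\},\qquad B:=\{w\in A:|w_2|\le\tfrac12\}.$$
The function $g:=\mathbb 1_A+\mathbb 1_B$ is even and quasi-concave. However, $\mathbb E[g(x_1,x_2,U_3)]$ equals $1$ at $(\frac12,\frac12)$ and at $(0,1)$, and equals $\frac34$ at their midpoint. The induction works because the inequality being proved is linear in $g$, so each level set can be treated separately.

*Remark 2.* Theorem 1 remains true for non-Borel $g$ if each $\mu$ is replaced by its completion. Convex sets have Lebesgue-null boundary, so quasi-concave functions are Lebesgue measurable. This applies to $u\mapsto g(uz)$ for every $z\in C$, and the proofs of both lemmas go through with "Lebesgue measurable" in place of "Borel".

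To recover (2), split $\Xi$ into $2^n$ pieces according to which coordinates vanish. On each piece, $g$ agrees with a bounded Borel function outside a Borel set that is Lebesgue-null in the corresponding coordinate subspace. (The piece $\{0\}$ needs no exceptional set.) Each $Uz$ lies almost surely in one piece and has a density there, or else is identically zero. Hence there are a bounded Borel function $\tilde g$ and a Borel set $N$ such that $g=\tilde g$ off $N$ and $\mathbb P\{Uz\in N\}=0$ for all $z\in C$. Then $F_g=F_{\tilde g}$ and $\mu(N)=0$ for all $\mu\in\mathcal P$, so (2) for $\tilde g$ gives (2) for $g$.

The individual ingredients of the proof are classical. The concavity of chord length in Lemma 1 is the reason that Steiner symmetrization preserves convexity. The reduction to level sets is used by Anderson [1] and by Shapiro [11]. The closest earlier argument is that for Kanter's theorem [6, 10], which also integrates variables out of an indicator and then passes to level sets, but treats a whole block of variables at once. Induction on the dimension through one-dimensional sections is familiar from proofs of the Prékopa–Leindler inequality (see [3]). A geometric relative of our induction is the fact that Steiner symmetrizations in the $n$ coordinate directions make a convex body symmetric in every coordinate [8, Lemma 2.3], and that $n-1$ of them suffice for a symmetric body [9]. The contribution of this note is the induction (3), which removes the need for any higher-dimensional volume inequality. We have not found this proof in the literature.
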